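# SHARP BOUNDS FOR OPTIMAL $(s,S)$ POLICIES

Claude

*Autonomous unpublished manuscript*

## THE ONE-THIRD LAW

### Abstract

The algorithms of Zheng and Federgruen (1991) and of Bázsa and den Iseger (2001) search for an optimal $(s,S)$ policy below an upper bound on the order-up-to level, and the second paper tightens the bound of the first. We determine how far such bounds can be improved, for i.i.d. demands and convex coercive inventory costs, when a level is measured by the expected length of the order cycle it generates. The tightening gains at most a factor $e$, no tightening can gain more than a factor $3$, and the tightened bound can still be off by a factor arbitrarily close to $3$. Both constants are sharp for continuous demand.

The method gives a lower bound on the whole cost function. Let $K$ be the ordering cost, measure all costs above the optimum for $K=0$, and let $\gamma$ be the optimal cost. Then every policy with cycle length $T$ costs at least $3K/(4T)+\gamma^2T/(4K)$. Hence an optimal policy spends at least one third of $\gamma$ on ordering, and multiplying $K$ by $r\ge1$ multiplies $\gamma$ by at least $\frac{2\sqrt2}{3}\sqrt r$. These constants are sharp as well. For zero lead time and linear costs with an integer ratio of backorder to holding cost, we find the slowest possible growth of $\gamma$ for every $r\ge 1$. It is attained by discrete uniform demand.

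## 1. Introduction

This article determines how accurate the known upper bounds for the optimal order-up-to level of an $(s,S)$ policy are. The average cost can have many local minima, so exact algorithms have relied on such bounds since Veinott and Wagner (1965). Let $c$ be the expected inventory cost rate, $K$ the ordering cost, $C^*$ the optimal average cost and $\bar s$ the optimal reorder level. Zheng and Federgruen (1991) bound the optimal order-up-to level by the largest level $S^z$ with $c(S)\le C^*$. For their 45-degrees algorithm, Bázsa and den Iseger (2001, Lemma 3.2) bring in the demand distribution $F$ and obtain the stronger condition
$$c(S)+K\big(1-F(S-\bar s)\big)\le C^*,$$
which defines a tighter bound $S^u$. How much tighter can it be, and how much room does it leave?

We measure a policy by its cycle length $T$, the expected number of demands between two orders. This is proportional to the mean order quantity. Let $T^u$ and $T^z$ be the cycle lengths of $(\bar s,S^u)$ and $(\bar s,S^z)$, and let $\gamma=C^*-\min c$ be the controllable part of the optimal cost. For i.i.d. demands and convex coercive $c$, we prove that every optimal policy satisfies
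$$\frac K\gamma\;\le\;T\;\le\;T^u\;\le\;T^z\;\le\;\min\Big\{\frac{3K}{\gamma},\;e\,T^u\Big\}.\tag{1.1}$$
Over systems with a demand density, the supremum of $T^z/T^u$ is exactly $e$, and the supremum of $T^u/T$ is exactly $3$.

Relation (1.1) also has an economic meaning. In the EOQ model the ordering cost rate $K/T$ is exactly half of $\gamma$. In the stochastic model with a fixed order quantity and a uniformly distributed inventory position it is at least half (Zheng 1992). Under an $(s,S)$ policy the inventory position follows a renewal measure, which can be very far from uniform. By (1.1) the share is still at least *one third*, and this is best possible. We know of no earlier sharp bound of this kind for general $(s,S)$ systems (see Section 4.3 for comparisons).

The proof rests on two facts.

(a) Wherever an order cycle starts, its expected savings relative to $C^*$ are at most $K$. Since $c$ is convex, this bounds the integral of every translate of one tent function with respect to the renewal measure.

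(b) A tent function describes one step of a random walk with mean zero. Thus (a) turns the integrated renewal function, minus a parabola, into a supermartingale along this walk.

Stopping the walk at the right thresholds gives a lower bound of EOQ type on the cost of *every* policy, and with it a square-root law for $\gamma$ as a function of $K$. Section 2 establishes (a), Section 3 derives the bounds, and Section 4 constructs the extremal systems.

## 2. The model and the savings function

The individual demands $Y,Y_1,Y_2,\dots$ are i.i.d. and nonnegative, with distribution function $F$ and $F(0)<1$. They may be continuous or discrete. Put $D_k=Y_1+\dots+Y_k$ and $D_0=0$. The renewal function is $U(x)=\sum_{k\ge0}\mathbb P(D_k\le x)$, and the same letter denotes its measure. Shortages are backlogged, and the inventory position is raised to $S$ whenever it drops below $s$. The long run average cost is
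$$C(s,S)=\frac{K+\int_{[0,S-s]}c(S-t)\,U(dt)}{U(S-s)},\qquad s\le S,\tag{2.1}$$
and the cycle length is $U(S-s)$. This is relation (2.2) of Bázsa and den Iseger (2001) for compound renewal demand, with the mean interarrival time as the unit of time. It also covers periodic review. The lead time enters only through $c$.

**Assumption 2.1.** Throughout, $K>0$ and $c:\mathbb R\to\mathbb R$ is convex, with $c(y)\to\infty$ as $|y|\to\infty$.

Let $s^*$ minimize $c$. After moving the origin and subtracting a constant from $c$, we may and do assume that
$$s^*=0,\qquad c(0)=0 .$$
Thus $C$ denotes controllable cost, and $\gamma=\inf C$. For a cost level $g$, the largest expected savings of one cycle are
$$\kappa(g):=\sup_{s\le S}\int_{[0,S-s]}\big(g-c(S-t)\big)\,U(dt).\tag{2.2}$$
For $g>0$ write $\{c\le g\}=[s_g,S_g]$, and define the savings function
$$G_g(x):=\int\big(g-c(x-t)\big)^+U(dt).$$
It is continuous, vanishes for $x\le s_g$, and satisfies
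$$G_g(x)=\big(g-c(x)\big)^++\mathbb E\,G_g(x-Y).\tag{2.3}$$
The next two lemmas collect known facts. We include proofs that cover all demand distributions.

**Lemma 2.2.** *For $g>0$ we have $\kappa(g)=\max_{x\in\mathbb R}G_g(x)$, and the maximum is attained in $[0,S_g]$. The function $\kappa$ is convex and strictly increasing, and $\gamma>0$ is the solution of $\kappa(\gamma)=K$. In particular,*
$$G_\gamma(x)\le K\quad\text{for all }x\in\mathbb R.\tag{2.4}$$
*An optimal policy with $S\ge0$ exists. The cycle length of any optimal policy is a subgradient of $\kappa$ at $\gamma$.*

*Proof.* For $x>S_g$, let $\sigma$ be the first $k$ with $x-D_k\le S_g$. Nothing is saved before $\sigma$, so $G_g(x)=\mathbb E\,G_g(x-D_\sigma)$. Also, $G_g$ is nondecreasing on $(-\infty,0]$. Hence $G_g$ attains its maximum at some $x\in[0,S_g]$. The integral in (2.2) never exceeds $G_g(S)$, and for the policy $(s_g,x)$ it equals $G_g(x)$. This proves the first assertion.

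Thus $\kappa$ is a finite supremum of affine functions with slopes $U(S-s)\ge1$, and $\kappa(0)=0$. So $\kappa(g)=K$ has a unique solution, which is positive. Finally, $C(s,S)\ge g$ holds exactly when the integral in (2.2) is at most $K$, and equality holds in both or in neither. The solution is therefore $\gamma$, and the optimal policies are those attaining the supremum in (2.2) at $g=\gamma$. The remaining assertions follow. □

Put $\bar s:=s_\gamma$. This is the reorder level given by the marginal cost condition $c(\bar s)=\gamma$. The two upper bounds are
$$S^z:=S_\gamma,\qquad S^u:=\sup\big\{S\ge0:\ c(S)+K\big(1-F(S-\bar s)\big)\le\gamma\big\}.\tag{2.5}$$
We admit $S=s^*$ in (2.5), since this level can be optimal when $c$ has a kink. Write $T^u:=U(S^u-\bar s)$ and $T^z:=U(S^z-\bar s)$.

**Lemma 2.3.** *We have $0\le S^u\le S^z$. Every optimal policy $(s,S)$ satisfies $G_\gamma(S)=K$, $\ \bar s\le S\le S^u$, and*
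$$K/\gamma\le U(S-s)\le U(S-\bar s)\le T^u\le T^z .$$

*Proof.* By optimality and (2.4),
$$K=\int_{[0,S-s]}\big(\gamma-c(S-t)\big)U(dt)\le G_\gamma(S)\le K .$$
Since $c\ge0$, the equality gives $K\le\gamma U(S-s)$. Moreover, $U$ has no mass on those $t\in[0,S-s]$ for which $c(S-t)>\gamma$. As $U$ has an atom at $0$, it follows that $\bar s\le S\le S^z$, and then that $U(S-s)\le U(S-\bar s)$.

Relations (2.3) and (2.4) now give $K\le\gamma-c(S)+KF(S-\bar s)$. Some optimal policy has $S\ge0$, so the set in (2.5) is nonempty, and every optimal $S$ is at most $S^u$. The inequality $S^u\le S^z$ is clear. □

## 3. Bounds for the cost and for the optimal cycle length

3.1. **A lower bound for every policy.** Put $a:=S^z>0$ and $d:=-\bar s>0$, and define
$$v(y):=\frac{y^+}{a}+\frac{y^-}{d},\qquad \Lambda(y):=\big(1-v(y)\big)^+ .$$
So $\Lambda$ is the tent of height $1$ over $[-d,a]$ with its peak at $0$. The functions $c/\gamma$ and $v$ agree at $-d$, $0$ and $a$. By convexity, $c/\gamma\le v$ on $[-d,a]$ and $c/\gamma\ge v$ elsewhere. Therefore
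$$\Lambda\le(1-c/\gamma)^+,\qquad \max\{1,v\}\le\max\{1,c/\gamma\}.\tag{3.1}$$

To any policy $(s,S)$ we attach the scaled occupation measure of one cycle and its total mass:
$$\nu(A):=\frac\gamma K\,U\{t\in[0,S-s]:S-t\in A\},\qquad \tau:=\nu(\mathbb R)=\frac{\gamma\,U(S-s)}{K}.$$
By (3.1) and (2.4), for every real $x$,
$$\int\Lambda(y-x)\,\nu(dy)\le\int\Big(1-\frac{c(y-x)}\gamma\Big)^+\nu(dy)\le\frac{G_\gamma(S-x)}{K}\le1.\tag{3.2}$$
The case $x=0$ gives $\int(1-c/\gamma)^+d\nu\le1$, and hence
$$\frac{\tau\,C(s,S)}{\gamma}=1+\int\frac c\gamma\,d\nu\;\ge\;\int\max\{1,c/\gamma\}\,d\nu\;\ge\;\int\max\{1,v\}\,d\nu.\tag{3.3}$$
Relation (3.2) forces $\nu$ to spread out. The following lemma says by how much, and its constants do not depend on the shape of the tent.

**Lemma 3.1.** *Let $a,d>0$. Let $\nu$ be a measure with compact support and finite mass $\tau\ge1$, such that $\int\Lambda(y-x)\,\nu(dy)\le1$ for all real $x$. Then*
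$$J:=\int\max\{1,v\}\,d\nu\;\ge\;\frac{\tau^2+3}{4}.$$

*Proof.* For $1\le\tau\le2$ we have $J\ge\tau\ge(\tau^2+3)/4$. So assume that $\lambda:=\tau/2\ge1$. Rescale the line so that $a+d=1$.

*Step 1: the random walk.* Let $\xi$ equal $a$ with probability $d$, and $-d$ with probability $a$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=ad$. Furthermore,
$$\mathbb E(\xi-y)^+-(-y)^+=ad\,\Lambda(y),\tag{3.4}$$
because both sides vanish outside $(-d,a)$, are linear on $[-d,0]$ and on $[0,a]$, and equal $ad$ at $0$. Put
$$\beta_\pm:=\int y^\pm\,\nu(dy),\qquad \delta:=ad\Big(1-\int\Lambda\,d\nu\Big),$$
$$H(x):=\int(x-y)^+\nu(dy)-\beta_--x^2+\delta .$$
Then $H(0)=\delta$. By (3.4),
$$\mathbb E H(x+\xi)-H(x)=ad\Big(\int\Lambda(y-x)\,\nu(dy)-1\Big)\le0,\qquad \mathbb E H(\xi)=0.\tag{3.5}$$
The inequalities $(x-y)^+\ge x-y$ and $(x-y)^+\ge0$ give
$$H(x)\ge\tau x-x^2-(\beta_+-\delta),\qquad H(x)\ge-x^2-(\beta_--\delta).\tag{3.6}$$

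*Step 2: the thresholds.* For real $z$ let $\theta(z):=\lambda+(z+\frac14)/\lambda$. We claim that there is a number $b\ge0$ such that
$$x^2+z\le\theta(z)\,x\qquad\text{for } b<x\le b+1.\tag{3.7}$$
If $z\ge0$, choose $b\ge 0$ with $b(b+1)=z$. Then $(x-b)(x-b-1)\le0$ gives $x^2+z\le(2b+1)x$, and $2b+1=2\sqrt{z+1/4}\le\theta(z)$. If $z<0$, choose $b=0$. Then $x^2+z\le(1+z)x$ on $(0,1]$. Also $1+z\le\theta(z)$, since $\lambda\ge1$ and $z\le z/\lambda$.

Apply (3.7) to
$$z_+:=\frac{\beta_+-\delta}{a^2},\qquad z_-:=\frac{\beta_--\delta}{d^2},$$
and call the resulting numbers $b_+$ and $b_-$. Since $v+\Lambda=\max\{1,v\}$,
$$az_++dz_-=\int v\,d\nu-\frac{\delta}{ad}=J-1.\tag{3.8}$$

*Step 3: stopping.* Let $X_k$ be the random walk with $X_0=0$ and steps distributed as $\xi$. Let $\sigma\ge1$ be its first exit time from $[-db_-,ab_+]$. This time is almost surely finite, and the stopped walk is bounded. By (3.5) and optional stopping,
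$$\mathbb E H(X_\sigma)\le\mathbb E H(X_1)=0,\qquad \mathbb E X_\sigma^+=\mathbb E X_\sigma^->0 .$$
At an upward exit $X_\sigma/a\in(b_+,b_++1]$, and at a downward exit $-X_\sigma/d\in(b_-,b_-+1]$. Use the first inequality of (3.6) in the former case and the second in the latter. Together with (3.7) they give
$$H(X_\sigma)\ge\big(\tau-a\,\theta(z_+)\big)X_\sigma^+-d\,\theta(z_-)\,X_\sigma^- .$$
Taking expectations and using (3.8), we obtain
$$2\lambda=\tau\le a\,\theta(z_+)+d\,\theta(z_-)=\lambda+\frac{J-3/4}{\lambda}.$$
Thus $J\ge\lambda^2+3/4$. □

**Theorem 3.2.** *Every policy $(s,S)$, with cycle length $T=U(S-s)$, satisfies*
$$C(s,S)\;\ge\;\frac{3K}{4T}+\frac{\gamma^2T}{4K}\;=\;\gamma\,\frac{\tau^2+3}{4\tau}.\tag{3.9}$$

*Proof.* For $\tau\ge1$, combine (3.2), (3.3) and Lemma 3.1. For $\tau<1$, use $C(s,S)\ge K/T=\gamma/\tau$. □

The EOQ model with ordering cost $K$ and optimal cost $\gamma$ has the cost curve $K/T+\gamma^2T/(4K)$. However many local minima $C$ has, it never falls below this curve by more than a quarter of the ordering term.

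3.2. **How far can the feasibility interval be narrowed?**

**Theorem 3.3.** *The cycle length $T$ of every optimal policy satisfies*
$$K/\gamma\le T\le T^u\le T^z\le3K/\gamma .$$
*In particular, the ordering cost rate $K/T$ is at least $\gamma/3$. Every upper bound $S'$ for an optimal order-up-to level satisfies $U(S'-\bar s)\ge T^z/3$.*

*Proof.* The measure $\nu$ of the policy $(\bar s,S^z)$ lives on $[-d,a]$, so $J=\tau$. By Lemma 2.3, $\tau\ge1$. Lemma 3.1 gives $(\tau-1)(\tau-3)\le0$, hence $T^z\le3K/\gamma$. The rest follows from Lemma 2.3. □

The particular tightening from $S^z$ to $S^u$ can never realize the full factor $3$.

**Theorem 3.4.** *We have $T^z\le e\,T^u$.*

*Proof.* Choose the unit of stock so that $a+d=1$, and put $u:=S^u-\bar s$. For $u<x\le1$ the level $\bar s+x$ is positive and violates the condition in (2.5). By (3.1),
$$K\big(1-F(x)\big)>\gamma-c(\bar s+x)\ge\gamma\,\frac{1-x}{a}\ge\gamma(1-x).$$
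Since $K/\gamma\le T^u$, this yields
$$1-x\le T^u\big(1-F(x)\big),\qquad u<x\le1.\tag{3.10}$$
For $0\le x\le1$ define
$$L(x):=\int_{[0,x]}\big(1-(x-t)\big)\,U(dt)=U(x)-\int_0^xU(t)\,dt .$$
On $[0,u]$ we have $L\le T^u$. On $(u,1]$, the renewal equation $L(x)=1-x+\int_{[0,x]}L(x-y)F(dy)$ and (3.10) give
$$L(x)-T^u\le\int_{[0,x]}\big(L(x-y)-T^u\big)F(dy).$$
So the bounded function $R:=(L-T^u)^+$ satisfies $R\le R*F$ on all of $[0,1]$. Iterating, $R\le(\sup R)\,\mathbb P(D_k\le1)$ for every $k$, whence $R=0$. Therefore $U(x)\le T^u+\int_0^xU(t)\,dt$ on $[0,1]$. Gronwall's inequality gives $T^z=U(1)\le e\,T^u$. □

**Remark 3.5.** Theorem 3.3 locates $\gamma$ before any local search is run. The function $g\mapsto g\,U(S_g-s_g)$ is $g$ times a nondecreasing function, and its value at $\gamma$ lies in $[K,3K]$. Let $g_0$ be the infimum of the levels at which it is at least $K$, which can be found by bisection. Then $g_0\le\gamma\le3g_0$.

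3.3. **A square-root law.** Keep $c$ and $F$ fixed, and write $\gamma(K)$ for the optimal cost as a function of the ordering cost. If $K$ is replaced by $rK$, the cost of a policy becomes
$$C(s,S)+(r-1)\,\gamma/\tau,\tag{3.11}$$
where $C$, $\gamma$ and $\tau$ still refer to $K$. Define
$$\rho(r):=\begin{cases}(r+2)/3,&1\le r\le5/2,\\[2pt] \sqrt{r-1/4},&r\ge5/2.\end{cases}$$

**Theorem 3.6.** *For every $r\ge1$,*
$$\gamma(rK)\ge\rho(r)\,\gamma(K)\ge\frac{2\sqrt2}{3}\,\sqrt r\;\gamma(K).$$

*Proof.* If $\tau\ge3$, then by (3.9) the cost (3.11) is at least
$$\gamma\Big(\frac\tau4+\frac{r-1/4}{\tau}\Big).$$
The minimum of this expression over $\tau\ge3$ is $\gamma\rho(r)$. If $\tau\le3$, then $C\ge\gamma$ shows that (3.11) is at least $\gamma(r+2)/3$, the value of the same expression at $\tau=3$. Finally, $\rho(r)/\sqrt r$ is smallest at $r=2$, where it equals $2\sqrt2/3$. □

**Corollary 3.7.** *Suppose a policy that is optimal for $K$ is used when the true ordering cost is $rK$. Then its cost divided by $\gamma(rK)$ is at most $(r+2)/(3r)$ for $0<r\le1$, and at most $r/\rho(r)$ for $r\ge1$.*

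*Proof.* By (3.11) and Theorem 3.3, the cost is $\gamma\,(1+(r-1)/\tau)$ with $1\le\tau\le3$. For $r\le1$ this is at most $\gamma(r+2)/3$, while $\gamma(rK)\ge r\gamma$ because $c\ge0$. For $r\ge1$ it is at most $r\gamma$, and Theorem 3.6 applies. □

## 4. The extremal systems

4.1. **Looking for the worst demand distribution.** For an integer $n\ge1$, let $\mathcal U_n$ be the system with zero lead time and
$$Y\text{ uniform on }\{1,\dots,n\},\qquad c(y)=y^+/n+y^-,\qquad K=1 .$$
Write $U_n$ and $\kappa_n$ for its functions $U$ and $\kappa$. Let $\gamma_n(r)$ be its optimal cost when the ordering cost is changed to $r$.

For an integer $j\ge0$, exactly one index $k$ has $D_k\le j<D_{k+1}$. Hence
$$\sum_{t=0}^{j}\mathbb P(Y>j-t)\,U_n\{t\}=1.\tag{4.1}$$
Now $(1-c(j))^+$ equals $\mathbb P(Y>j)$ at nonnegative integers and $0$ at negative integers. So $G_1$ equals $1$ at nonnegative integers and $0$ at negative integers, and it is linear in between. By Lemma 2.2, $\gamma=1$, $\bar s=-1$ and $S^z=n$, and the policies $(0,0)$ and $(-1,n)$ are both optimal.

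The first of these has cycle length $1$. We have $U_n\{j\}=U_n(j-1)/n$ for $1\le j\le n$, and $U_n\{n+1\}=(U_n(n)-1)/n$. So the second has cycle length
$$M_n:=U_n(n+1)=\Big(1+\frac1n\Big)^{n+1}-\frac1n .$$
Thus $M_1=3$, $M_2=23/8$, and $M_n\to e$. Among all systems whose tent has the same shape, $\mathcal U_n$ is the worst case for all $r\ge1$ at once.

**Theorem 4.1.** *Suppose that $S^z-s^*=n(s^*-\bar s)$ for an integer $n\ge1$. This holds, in particular, if $c(y)=hy^++py^-$ with $p/h=n$. Then*
$$\frac{\gamma(rK)}{\gamma(K)}\ge\gamma_n(r)\quad\text{for all }r\ge1,\qquad\text{and}\qquad T^z\le M_n\frac K\gamma .$$
*The system $\mathcal U_n$ attains equality throughout.*

*Proof.* Choose the unit of stock so that $d=1$ and $a=n$. Then $v$ is the cost function of $\mathcal U_n$. Fix $\lambda>1$. Let $\tilde q:=\lambda-\max\{1,v\}$, a concave function, and let $q:=\tilde q^{\,+}$. We cover $q$ by translates of $\Lambda$. For integers $j$ put
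$$\Gamma(j):=\sum_{t\ge0}q(j-t)\,U_n\{t\},\qquad \pi_j:=\Gamma(j)-\Gamma(j-1).$$
Both vanish for $j\le-\lambda$. Since $q$ is nondecreasing on $(-\infty,n]$, we have $\pi_j\ge0$ for $j\le n$. By (4.1), the convolution of $\Lambda$ and $U_n$ on the integers is the indicator of $\{j\ge0\}$. Consequently
$$\sum_{j\le y}\pi_j\,\Lambda(y-j)=q(y)\qquad\text{for all integers }y.\tag{4.2}$$

Let $m$ be the first integer $\ge n$ for which $q(m+1)=0$ or $\pi_{m+1}<0$. Then $\pi_j\ge0$ for all $j\le m$. The function
$$\Phi(y):=\sum_{j\le m}\pi_j\,\Lambda(y-j)$$
is nonnegative, and by (4.2) it equals $q$ at the integers $y\le m$.

If $q(m+1)=0$, then $q$ vanishes on $[m+1,\infty)$. Otherwise $q=\tilde q$ at $m$ and $m+1$, and (4.2) gives $\Phi(m+1)=q(m+1)-\pi_{m+1}>\tilde q(m+1)$. In that case $\Phi-\tilde q$ is convex on $[m,\infty)$, zero at $m$ and positive at $m+1$, so it is positive on $[m+1,\infty)$. In both cases $\Phi\ge q$ at all integers. Between consecutive integers $\Phi$ is linear and $q$ is convex, so $\Phi\ge q$ everywhere.

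Let $\nu$ belong to any policy of the given system. By (3.2),
$$\int q\,d\nu\le\sum_{j\le m}\pi_j=\Gamma(m).\tag{4.3}$$
Since $q=(\lambda-v)^+-(1-v)^+$, the savings functions of $\mathcal U_n$ give
$$\Gamma(m)=G_\lambda(m)-G_1(m)\le\kappa_n(\lambda)-1 .$$
Given $r>1$, take $\lambda=\gamma_n(r)$, so that $\int q\,d\nu\le r-1$. By (3.3),
$$\frac{\tau\,C(s,S)}\gamma+r-1\ge\int\big(\max\{1,v\}+q\big)\,d\nu\ge\lambda\tau .$$
So the cost (3.11) is at least $\lambda\gamma$ for every policy. This is the first assertion.

For the second, take $\lambda=1+1/n$. Then $m=n$ and $\Gamma(n)=(\lambda-1)M_n$. For the policy $(\bar s,S^z)$ the left side of (4.3) is $(\lambda-1)\tau$, so $\tau\le M_n$. □

The system $\mathcal U_1$ has unit demands and $c(y)=|y|$. With ordering cost $r$, the policy $(-j-\frac12,\,j)$, for an integer $j\ge0$, has cycle length $2j+1$ and cost
$$\frac{r+j(j+1)}{2j+1}.\tag{4.4}$$
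For $r=1$ this gives equality in Theorem 3.2 at every odd $\tau$. For a suitable $j$, the cost (4.4) equals $\rho(r)$ whenever $r$ lies in
$$\mathcal R:=[1,\tfrac52]\cup\{j^2+j+\tfrac12:\ j=2,3,\dots\}.$$
So the first inequality of Theorem 3.6 is attained on $\mathcal R$, and both are attained at $r=2$. Since $\gamma_1(r)=r$ for $r\le1$, Corollary 3.7 is attained for $r\le1$ by the optimal policy with $j=1$. It is attained on $\mathcal R$ by the optimal policy with $j=0$. A small error in $K$ can therefore cause a relative loss of about $\frac23|r-1|$, whereas in the EOQ model the loss is of second order.

4.2. **The continuous case.** The systems above have discrete demand and several optimal policies. The constants of Section 3 remain sharp when demand has a density.

**Theorem 4.2.** *Consider systems with zero lead time, linear holding and backorder costs, and a demand density. Let $T$ denote the cycle length of an optimal policy. Over this class:*

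*(i) the infimum of $\gamma T/K$ is $1$ and its supremum is $3$, and each of the equality cases just listed for $\mathcal U_1$ is approached arbitrarily closely;*

*(ii) the supremum of $T^u/T$ is $3$;*

*(iii) the supremum of $T^z/T^u$ is $e$.*

*Proof.* The inequalities were proved in Section 3, so only examples are needed. Let $Z,Z_1,Z_2,\dots$ be independent and uniform on $[0,1]$.

(i) In $\mathcal U_1$ replace the demand by $1+\varepsilon Z$. For $x\in[0,g]$, only the terms with $k\le2g$ contribute to $G_g(x)=\sum_k\mathbb E(g-|x-D_k|)^+$, and the $k$th term changes by at most $k\varepsilon$. Hence $\kappa\to\kappa_1$ locally uniformly on $(0,\infty)$ as $\varepsilon\downarrow0$, and the optimal cost converges for each ordering cost. The costs and cycle lengths of the policies in (4.4) converge too.

By the values of $\gamma_1$ found above, $\kappa_1$ has slope $1$ on $(0,1)$ and slope $3$ on $(1,\frac32)$. An optimal cycle length is a subgradient of $\kappa$, so it lies between difference quotients taken on either side. Thus for small $\eta>0$ it tends to $1$ when $K=1-\eta$, and to $3$ when $K=1+\eta$. Letting first $\varepsilon$ and then $\eta$ tend to $0$, and using (3.11), proves (i).

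For (ii) and (iii), take $K=1$, $c(y)=hy^++y^-/d$, and a demand with $Y>d$ almost surely. Put $\bar G(y):=\min\{1,(1+y/d)^+\}$, and suppose that
$$\mathbb E\,\bar G(x-Y)<hx\qquad\text{for }0<x\le1/h.\tag{4.5}$$
On $(-\infty,0]$ we have $G_1=\bar G$. Induction over intervals of length $d$, using (2.3), gives
$$G_1(x)\le1-hx+\mathbb E\,\bar G(x-Y)<1=\bar G(x),\qquad0<x\le1/h .$$
By Lemmas 2.2 and 2.3, $\gamma=1$, $\bar s=-d$ and $S^z=1/h$, and every optimal policy has $S=0$ and $T=U(d)=1$.

(ii) Let $0<\eta\le\frac14$, $d=1$ and $h=1-\eta$. Let $Y=B+\eta Z/2$, where $B$ is independent of $Z$, equals $1$ with probability $1-2\eta$, and equals $2$ otherwise. For $x>0$,
$$\mathbb E\,\bar G(x-Y)\le(1-2\eta)\min\{1,x\}+2\eta\,(x-1)^+\le(1-2\eta)x,$$
so (4.5) holds. Moreover, $S^z-\bar s=1+1/h\ge2+\eta$. Therefore $F(S^z-\bar s)=1$, which gives $S^u=S^z$, and
$$T^u\ge1+1+\mathbb P(Y_1+Y_2\le2+\eta)\ge2+(1-2\eta)^2 .$$
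Since $T=1$, the ratio tends to $3$ as $\eta\downarrow0$.

(iii) Let $d=\eta$, $h=1$ and $Y=\eta+(1+\eta)Z$. For $x>0$,
$$\mathbb E\,\bar G(x-Y)\le F(x+\eta)\le\frac{x}{1+\eta}<x .$$
This proves (4.5). It also shows that every $S>0$ violates the condition in (2.5). So $S^u=0$ and $T^u=1$, while by monotone convergence
$$T^z=U(1+\eta)=\sum_{k\ge0}\mathbb P\Big(Z_1+\dots+Z_k\le1-\frac{k\eta}{1+\eta}\Big)\longrightarrow\sum_{k\ge0}\frac1{k!}=e$$
as $\eta\downarrow0$. □

**Remark 4.3.** In the last example $S^u-\bar s=\eta$ and $S^z-\bar s=1+\eta$. Hence Theorems 3.3 and 3.4 have no analogue for the widths $S-s$. This is the reason for measuring levels by cycle length.

4.3. **Comparisons with earlier bounds.**

1. The bounds $S^z$ and $S^u$ in Lemma 2.3 are due to Zheng and Federgruen (1991) and to Bázsa and den Iseger (2001). Theorems 3.3, 3.4 and 4.2 give their exact worst-case accuracy. As in (2.5), they are evaluated at the true optimal cost, which is the most favourable case for an algorithm that uses them.

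2. In the fixed order quantity model of Zheng (1992), studied further by Gallego (1998), the renewal measure is replaced by Lebesgue measure. There $K$ is the area under $(\gamma-c)^+$, and comparison with one triangle gives $T\le2K/\gamma$. Relation (3.1) uses the same triangle. For a general renewal measure, (3.2) readily gives the constant $4$, since $\Lambda\ge\frac12$ on an interval of length $(a+d)/2$. The random walk yields the sharp constant $3$, together with the bound (3.9) for all policies.

3. Chen and Zheng (1997) bound from above the loss caused by a wrong choice of $S-s$. Theorem 3.2 bounds this loss from below.

4. Hu (2026) analyses a single-location $(s,S)$ system with general demand on the way to a guarantee for distribution systems. His Lemma 1 contains a form of (2.4), and he shows that some window of half the optimal width retains half of the savings. Our argument uses (2.4) at all the positions visited by the walk.

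5. Identity (3.4) is the description of a two-point martingale step by potentials, familiar from the Skorokhod embedding of Chacon and Walsh (1976).

**Remark 4.4.** We do not claim that (3.9) is sharp between the odd values of $\tau$, or that $\rho(r)$ is best possible outside $\mathcal R$. The gap for $\rho$ is small. For $j^2\le r\le(j+1)^2$ the cost (4.4) is at most $\sqrt r$, so for $r\ge\frac52$ the best universal factor lies between $\sqrt{r-1/4}$ and $\sqrt r$. Under the integer ratio condition of Theorem 4.1, the factor $\gamma_n(r)$ is exact for every $r\ge1$.
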